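# A Short Completeness Proof for the Feature Theory FT

Claude

*Autonomous unpublished manuscript*

**Abstract**

The feature theory $FT$ of Backofen and Smolka describes record-like objects by three axiom schemes over infinitely many features and infinitely many sorts. They proved that $FT$ is complete and, for effectively given alphabets, that it is decidable and every formula can be simplified to a Boolean combination of prime formulae. We give a short, self-contained proof of these results under the same assumptions.

To eliminate a quantifier from a conjunction of possibly negated path constraints, we apply a single rule that replaces equals by equals. Unless a clash appears, we then drop the constraints on the quantified variable, recording only that certain paths are defined. One application of the third axiom scheme justifies this step.

## 1 Introduction

A feature description is a first-order formula that speaks about objects through their attributes, called features, and their labels, called sorts. Such descriptions serve as a logic of records in computational linguistics and in logic programming. Backofen and Smolka [2] axiomatized them by a theory $FT$ and showed that, over infinite alphabets of features and sorts, $FT$ is complete and decidable.

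Their proof eliminates quantifiers down to so-called prime formulae, which still contain existential quantifiers. Most of the work goes into negated prime formulae. It involves closures, access functions, projections, two garbage collection arguments, the notion of a joker, and a lemma showing that negated constraints are independent.

Related theories have since been treated in [1, 3, 10]. Backofen and Treinen [3] obtain a simpler completeness proof for $CFT$, a theory with arity constraints, from Ehrenfeucht–Fraïssé games. Their argument compares two models and controls the lengths of the paths that matter in the remaining rounds.

A second line of work concerns total functions subject to no axioms. Their theory has a model completion [11, 7, 9], and quantifier elimination in this completion amounts to computing covers [6, 4]. The method closest to ours is the cover algorithm of Ghilardi, Gianola and Kapur [5]. It flattens a conjunction, applies several simplification rules, and deletes the literals that still contain quantified variables. For unary functions it needs no case splitting. Its correctness proof finds witnesses in an extension of the given structure. To reach $FT$ by this route, one must also encode partial features and disjoint sorts, and show that the axioms of $FT$ provide those witnesses inside every model.

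In this paper we prove the theorem of [2] directly. The elimination consists of one rewrite rule (Proposition 5.1) and one construction of a witness (Lemma 8.1). It needs none of the devices of [2] listed above, no game or bound on path lengths, no flattening, and no compactness argument. The saving comes from taking path constraints as the atoms: negative literals are then rewritten exactly like positive ones, and all of them are satisfied at once.

The theorem is not new, and the ingredients have precedents. Path constraints come from [2], as does the use of unused features and sorts to falsify constraints. Path constraints are also central to [3]. Our rule is Knuth–Bendix completion [8] for ground equations, and the plan of simplifying and then deleting is that of [4, 5]. Our contribution is the short argument that results from combining them. No result of these papers is assumed.

### 1.1 Path Constraints

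We write $xfg$ for the object reached from $x$ by following first the feature $f$ and then the feature $g$. This object need not exist. The constraint $xfg\downarrow yh$ says that $xfg$ and $yh$ exist and are equal. The constraint $A(xfg)$ says that $xfg$ exists and has sort $A$. In particular, $xf\downarrow xf$ says just that $xf$ exists.

### 1.2 Eliminating a Quantifier

Consider the formula

$$\exists x\,\bigl(xf\downarrow y\ \wedge\ xfg\downarrow xh\ \wedge\ A(xhh)\ \wedge\ \neg(x\downarrow y)\bigr).$$

The first literal lets us replace $xf$ by $y$ in the second, which becomes $yg\downarrow xh$. This in turn lets us replace $xh$ by $yg$ in the third, and we obtain

$$\exists x\,\bigl(xf\downarrow y\ \wedge\ xh\downarrow yg\ \wedge\ A(ygh)\ \wedge\ \neg(x\downarrow y)\bigr).$$

What remains about $x$ is a request for a record that has two given fields and differs from $y$. Such a record exists as soon as the contents of the two fields do. Hence the formula is equivalent to $y\downarrow y\wedge yg\downarrow yg\wedge A(ygh)$.

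Cycles need no special treatment. In

$$\exists x\,\bigl(xff\downarrow x\ \wedge\ xfff\downarrow x\ \wedge\ \neg(xf\downarrow x)\bigr)$$

the first literal turns the second into $xf\downarrow x$, which turns the third into the false literal $\neg(x\downarrow x)$.

### 1.3 Organization of the Paper

Sections 2 and 3 fix the notation and state the axioms. Section 4 reduces the problem to a single quantifier, and Section 5 presents the rewrite rule. Section 6 verifies the three standard models, and Section 7 translates path constraints into prime formulae. Section 8, whose lemma depends only on Sections 2 to 5, eliminates the quantifier and derives the main theorem.

## 2 Preliminaries

The signature consists of infinitely many unary predicates $A,B,\dots$, called **sorts**, and infinitely many binary predicates $f,g,\dots$, called **features**. Claims about computation presuppose that both alphabets are effectively given, say as copies of the natural numbers. We fix a linear order on the features, in the effective case a computable one.

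The atomic formulae are $A(x)$, $xfy$ (meaning $f(x,y)$), $x\doteq y$, $\top$ and $\bot$. The empty conjunction is $\top$. We write $\mathcal V(\phi)$ for the set of free variables of $\phi$. A **path** is a finite, possibly empty word of features.

A theory is **complete** if it implies each sentence or its negation. It is **decidable** if there is an algorithm that tells which sentences it implies.

## 3 The Axioms

Let $xf{\uparrow}$ abbreviate $\neg\exists y\,(xfy)$. A **solved clause** is a finite conjunction of constraints $A(x)$, $xfy$ and $xf{\uparrow}$ that contains

1. for each variable $x$, at most one constraint of the form $A(x)$;
2. for each variable $x$ and feature $f$, at most one constraint of the form $xfy$ or $xf{\uparrow}$.

A variable is **constrained** if it stands in the place of $x$ in one of these constraints. The other variables of the clause are its **parameters**. The theory $FT$ has the following axioms.

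(Ax1) $\quad\forall x\forall y\forall z\,(xfy\wedge xfz\to y\doteq z)$, for each feature $f$.

(Ax2) $\quad\forall x\,\neg(A(x)\wedge B(x))$, for distinct sorts $A$ and $B$.

(Ax3) $\quad\forall Y\,\exists X\,\delta$, for each solved clause $\delta$ with parameters $Y$ and constrained variables $X$.

We write $\phi\equiv\psi$ if $\phi$ and $\psi$ are satisfied by the same valuations in every model of $FT$.

## 4 Outline of the Completeness Proof

A **term** $xp$ is a variable $x$ followed by a path $p$. We call it an **$x$-term**, and we call terms that begin with another variable **$x$-free**. A term $s$ is a **prefix** of $sr$ for every path $r$, including the empty one.

By (Ax1), the features denote partial functions in every model of $FT$. Under a valuation, the term $xp$ is therefore either **undefined** or has a unique **value**, obtained by applying the features of $p$ from left to right to the value of $x$. There are two kinds of **path constraints**:

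- $s\downarrow t$ holds if $s$ and $t$ are defined and have the same value;
- $A(s)$ holds if $s$ is defined and its value has sort $A$.

We identify $s\downarrow t$ with $t\downarrow s$. Path constraints are first-order expressible (see Proposition 7.1), and we use them as additional atomic formulae. A **positive literal** is a path constraint, and a **negative literal** is a negated one. Boolean combinations may contain $\top$ and $\bot$.

**Lemma 4.1** *Suppose that, for each variable $x$ and each conjunction $\phi$ of literals, one can compute a Boolean combination of path constraints that is equivalent to $\exists x\phi$ and has no further free variables. Then the same can be done for every formula in place of $\exists x\phi$.*

**Proof.** We use induction on formulae. For the atoms we have $xfy\equiv xf\downarrow y$ and $x\doteq y\equiv x\downarrow y$, while $A(x)$ is already a path constraint. The connectives are immediate, and $\forall$ is $\neg\exists\neg$. For $\exists x\psi$, translate $\psi$ and bring the result into disjunctive normal form. Then distribute $\exists x$ over the disjunction and apply the assumption to each disjunct. □

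We will establish the assumption by first rewriting $\phi$ (Section 5) and then reading off the result (Section 8).

## 5 Reduced Formulae

Fix a variable $x$. We write $s\succ t$ if $s=xp$ and one of the following holds:

- $t$ is $x$-free;
- $t=xq$, and $p$ is longer than $q$, or is equally long and lexicographically later.

Two distinct terms are comparable whenever one of them is an $x$-term. If $s\succ t$, then $s$ is not a prefix of $t$, and $sr\succ tr$ for every path $r$. There is no infinite descending chain of terms over finitely many features.

Let $\phi$ be a conjunction of literals, regarded as a list. A positive literal $s\downarrow t$ of $\phi$ with $s\succ t$ is called a **definition**, with **head** $s$ and **body** $t$. Our only simplification rule is the following.

> If $\phi$ contains a definition with head $s$ and body $t$, and another literal of $\phi$ contains a term $sr$, replace this occurrence of $sr$ by $tr$.

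We call $\phi$ **reduced** for $x$ if the rule does not apply. Since a head is not a prefix of its own body, a reduced conjunction has the following property.

**(R)** The head of a definition is not a prefix of any other term occurrence in $\phi$.

**Proposition 5.1** *For each variable $x$ and each conjunction of literals, one can compute an equivalent conjunction that is reduced for $x$ and has no new variables.*

**Proof.** A step leaves the definition $s\downarrow t$ in place. Whenever this literal holds, $sr$ and $tr$ have the same value or are both undefined. Hence the step preserves equivalence. It introduces no variable and no feature. The number of term occurrences stays fixed, and each step makes one of them smaller, so the process terminates. □

## 6 Feature Trees and Feature Graphs

This section shows that $FT$ is consistent. The three models and their construction are those of [2].

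By a **graph** we mean a directed graph with features on its edges, in which each vertex has at most one sort and at most one outgoing edge for each feature. It is **finite** if it has finitely many vertices and edges. A **feature graph** is a finite rooted graph, taken up to isomorphism, whose vertices are all reachable from the root.

A **feature tree** is a function from a nonempty prefix-closed set of paths to the sorts. It is **rational** if it is finitely branching and has finitely many subtrees. If every vertex of a graph has a sort, then the graph unfolds at each vertex into a feature tree, which is rational if the graph is finite. Conversely, a feature tree is an unfolding of the graph of its subtrees, and this graph is finite if the tree is rational.

The feature trees, the rational feature trees and the feature graphs form structures $\mathcal T$, $\mathcal R$ and $\mathcal G$. In each of them, $A(\sigma)$ means that the root of $\sigma$ has sort $A$. Further, $\sigma f\tau$ means that the root of $\sigma$ has an $f$-successor and that $\tau$ is the subtree, or the reachable subgraph, rooted there.

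**Theorem 6.1** *$\mathcal T$, $\mathcal R$ and $\mathcal G$ are models of $FT$.*

**Proof.** (Ax1) and (Ax2) hold by definition. For (Ax3), take a solved clause $\delta$ and values for its parameters. Represent these values by disjoint rooted graphs, finite in the case of $\mathcal R$ and $\mathcal G$, and identify each parameter with the root of its graph.

Add a vertex for each constrained variable, with exactly the edges and the sort that $\delta$ prescribes. For $\mathcal T$ and $\mathcal R$, choose an arbitrary sort where none is prescribed. The result is a graph because $\delta$ is solved. Assign to each variable the unfolding at its vertex or, for $\mathcal G$, the subgraph reachable from it. The parameters keep their values, since no new edge starts in their graphs, and every constraint of $\delta$ holds. □

## 7 Prime Formulae

The main theorem of [2] is stated for prime formulae, so we need a translation. A formula $\exists X(\eta\wedge\gamma)$ is **prime** if

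1. $\gamma$ is a solved clause without constraints $xf{\uparrow}$;
2. $\eta$ is a conjunction of equations that contains no variable of $X$, and the left side of each equation occurs only once in $\eta\wedge\gamma$;
3. each variable of $X$ can be reached from a variable outside $X$ along the constraints $yfz$ of $\gamma$.

In particular, $\top$ is prime, and so is $x\doteq y$ for distinct variables $x$ and $y$.

**Proposition 7.1** *For each path constraint $\pi$ one can compute an equivalent prime formula with no further free variables.*

**Proof.** If $\pi$ is $x\downarrow y$, take $x\doteq y$, or $\top$ if $x$ and $y$ are the same variable. Otherwise let $U$ be the set of prefixes of the terms of $\pi$. For $u\in U$, let $z_u$ be $u$ itself if $u$ is a variable, and a new variable if not. The solved clause

$$\bigwedge_{uf\in U} z_u\,f\,z_{uf}$$

says that each $u\in U$ is defined and has the value of $z_u$.

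If $\pi$ is $A(s)$, add $A(z_s)$. If $\pi$ is $s\downarrow t$, we may assume that $s$ is at least as long as $t$. Then $z_s$ is new and no constraint starts at $z_s$, so replacing $z_s$ by $z_t$ leaves the clause solved. In either case, quantify the remaining new variables existentially. The result is equivalent to $\pi$. It is prime because each remaining $z_u$ is reached through the prefixes of $u$. □

## 8 Quantifier Elimination

Let $\phi$ be a conjunction of literals that is reduced for $x$. A **node** is an $x$-term that is not a head and is either $x$ itself or a prefix of a term in a positive literal. Property (R) gives the following.

**(N)** Every $x$-term of a positive literal is a node, except where it occurs as the head of a definition. Every proper prefix of a node or of a head is a node.

We say that $\phi$ has a **clash** if it contains

- $A(s)$ and $B(s)$ with $A\neq B$, or
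- $A(s)$ and $\neg A(s)$, or
- $\neg(s\downarrow s)$ for a node $s$.

The **residue** $\phi^x$ is the conjunction of the literals of $\phi$ that do not contain $x$, together with $t\downarrow t$ for each $x$-free body $t$.

**Lemma 8.1** *Let $\phi$ be reduced for $x$. If $\phi$ has a clash, then $\exists x\phi\equiv\bot$. Otherwise $\exists x\phi\equiv\phi^x$.*

**Proof.** Whenever $\phi$ holds, $\phi^x$ holds and all nodes are defined. With (Ax2), this shows that a clash makes $\phi$ unsatisfiable. Now assume that there is no clash, and let $\alpha$ be a valuation satisfying $\phi^x$ in a model of $FT$. We must find a value for $x$ that makes $\phi$ true.

If $x$ is itself a head, its body $t$ is $x$-free and is defined under $\alpha$. By (R), $x$ occurs nowhere else, so the value of $t$ will do. From now on we may therefore assume that $x$ is a node.

*The construction.* Choose a feature $g$ that does not occur in $\phi$. For the nodes $s$, choose pairwise distinct sorts $B_s$ that do not occur in $\phi$, such that $B_s(tg)$ is false under $\alpha$ for every $x$-free term $t$ of $\phi$. This is possible because, by (Ax2), each such $t$ excludes at most one sort.

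Take distinct new variables $v_s$ and $w_s$ for each node $s$, and $v_t$ for each $x$-free body $t$. Let $\delta$ consist of the following constraints for each node $s$.

1. For each feature $f$ occurring in $\phi$, the constraint
$$\begin{cases} v_s\,f\,v_{sf} & \text{if } sf \text{ is a node,}\\ v_s\,f\,v_t & \text{if } sf \text{ is a head with body } t,\\ v_s\,f{\uparrow} & \text{otherwise.}\end{cases}$$
2. The constraint $A(v_s)$ if $\phi$ contains $A(s)$, and $B_s(v_s)$ if there is no such $A$.
3. The constraints $v_s\,g\,w_s$ and $B_s(w_s)$.

A head has only one body by (R), and this body is a node or $x$-free by (N). The sort in item 2 is unique because there is no clash. Thus $\delta$ is a well-defined solved clause, and its parameters are the $v_t$ for the $x$-free bodies $t$.

Give each parameter $v_t$ the value of $t$ under $\alpha$, which exists because $\phi^x$ holds. By (Ax3), the other variables have values that satisfy $\delta$. Update $\alpha$ by giving $x$ the value of $v_x$.

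*The verification.* The updated valuation has four properties.

(a) *Each node $s$ has the value of $v_s$.* This follows from (N) and item 1 by induction on the length of $s$.

(b) *Each definition holds.* Its head has the form $sf$ with $s$ a node. If $t$ is its body, then $sf$ has the value of $v_t$ by item 1, and this is the value of $t$.

(c) *An $x$-term of a negative literal is a node or is undefined.* If it is not a node, its shortest prefix that is not a node has the form $sf$ with $s$ a node. By (R), $sf$ is not a head. Hence $\delta$ contains $v_s\,f{\uparrow}$.

(d) *If $s$ is a node, and $t$ is another node or an $x$-free term of $\phi$, then $s\downarrow t$ is false.* Indeed, $B_s(sg)$ holds by item 3, whereas $B_s(tg)$ fails. For a node $t$ it fails by item 3 and (Ax2), and for an $x$-free $t$ by the choice of $B_s$.

Now consider a literal of $\phi$. If it does not contain $x$, it belongs to $\phi^x$ and holds. A positive literal containing $x$ is a definition, or is $s\downarrow s$ or $A(s)$ for a node $s$. It holds by (b), (a) and item 2.

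A negative literal with an undefined term holds trivially, so by (c) only two cases remain. The first is $\neg A(s)$ for a node $s$. Item 2 gives $s$ a sort other than $A$, since there is no clash and $B_s$ does not occur in $\phi$. Hence the literal holds by (Ax2). The second is $\neg(s\downarrow t)$, where $s$ is a node and $t$ is a node or $x$-free. The terms $s$ and $t$ are distinct since there is no clash, so the literal holds by (d). □

The feature $g$ and the sorts $B_s$ are the only place where the infinity of the alphabets is needed. They serve the proof alone, and the algorithm never constructs them.

**Theorem 8.2** *Let the alphabets of sorts and features be infinite. For each formula $\phi$ there is a Boolean combination $\psi$ of path constraints with $\phi\equiv\psi$ and $\mathcal V(\psi)\subseteq\mathcal V(\phi)$. The same holds with prime formulae in place of path constraints. For effectively given alphabets, $\psi$ can be computed from $\phi$ in both cases.*

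**Proof.** Proposition 5.1 and Lemma 8.1 supply the assumption of Lemma 4.1, which yields the claim for path constraints. The claim for prime formulae follows by Proposition 7.1, writing $\neg\top$ for $\bot$. Effectiveness of the alphabets is used only to carry out these steps by an algorithm. □

**Corollary 8.3** *Over infinite alphabets, $FT$ is consistent and complete, and $\mathcal T$, $\mathcal R$ and $\mathcal G$ are elementarily equivalent. If the alphabets are effectively given, then $FT$ is decidable, and so are satisfiability and validity in $FT$ of formulae with free variables.*

**Proof.** Every path constraint contains a variable. By Theorem 8.2, a sentence is therefore equivalent to a Boolean combination of $\top$ and $\bot$, which we can evaluate. This gives completeness and decidability. Consistency and elementary equivalence now follow from Theorem 6.1. For a formula with free variables, decide its existential or its universal closure. □
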